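# Oracle-Optimal False Discovery Rate Control for Top-K Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select the best $K$ of $n$ items with false discovery rate (FDR) at most $\alpha$ under the Bradley-Terry-Luce model. We construct a polynomial-time procedure that controls the FDR uniformly over bounded score vectors, with no gap condition. At every score vector, its power is within $O(1/\sqrt{\log\min\{K,np\}})$ of that of an oracle who knows the sorted scores. The ratio $K/n$ is arbitrary, and one comparison per edge of a random graph with average degree $np\ge(\log n)^6$ suffices. A matching lower bound holds whenever $K\le n/2$ is at most polynomial in $np$. We also show that methods built on valid p-values cannot achieve this. For two-level scores below the exact recovery threshold, every valid test of top-$K$ membership is powerless, while our procedure can have power tending to one.

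## 1. Introduction

A ranking is often used to make a shortlist, and its user wants to know how many listed items belong there. We consider $n$ items with a true ranking $\gamma$, noisy pairwise comparisons among them, and the hypotheses
$$H_{0i}:\gamma_i>K\qquad\text{versus}\qquad H_{ai}:\gamma_i\le K,\qquad i\in[n].$$

Liu, Fang and Lu (2023) formulated this problem for the Bradley-Terry-Luce (BTL) model. They compute a bootstrap p-value for each item and apply the correction of Benjamini and Yekutieli (2001). They note that the result is conservative, and leave open the construction of a powerful method with tight FDR control. This paper gives such a method and determines how close to the oracle any method can come.

The main loss in the p-value approach occurs before any correction for multiplicity. The truth of $H_{0i}$ can be reversed by moving one other item, so a valid test must in effect count the items above item $i$ exactly. FDR control only requires the approximate number of correct items on a list. We show that this number can be estimated at every score vector.

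### 1.1. Motivating Applications

**Example 1.1 (Auditing a list).** A leaderboard displays the $r$ items with the highest estimated scores. We wish to estimate what fraction of them belong to the true top $K$, where $r$ and $K$ may be chosen after seeing the data.

**Example 1.2 (Choosing a list).** A screening study passes candidates to an expensive second stage. We wish to pass as many top-$K$ candidates as possible while keeping the share of other candidates below $\alpha$. Typically $K$ is much smaller than $n$, and no visible gap separates ranks $K$ and $K+1$.

### 1.2. Major Contributions

- **The precision of every list.** One linear program estimates the precision of all sufficiently long initial segments of the maximum likelihood ranking, simultaneously for all large $K$ (Theorem 3.3). The key is a deconvolution inequality whose error scales with the length of the list and is free of $n$.

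- **FDR control with oracle power.** Our main result, Theorem 4.3, gives FDR at most $\alpha$ and, at every score vector, power within $C/\sqrt{\log\min\{K,np\}}$ of the oracle. A deterministic variant controls the realized false discovery proportion (Theorem 4.2).

- **Two lower bounds.** The cost of not knowing the sorted scores is of exact order $1/\sqrt{\log K}$ when $K\le n/2$ is at most polynomial in $np$ (Theorem 5.1). Valid p-values can be useless all the way up to the exact recovery threshold (Theorem 5.2). For $K=n/2$, this costs them a factor of nearly $\log n$ in sample size.

### 1.3. Literature Review

**Ranking inference.** Chen et al. (2019) and Chen, Gao and Zhang (2022) determine the limits of exact and partial top-$K$ recovery under a gap condition. Their error bounds depend on the unknown gap. Gao, Shen and Zhang (2023) and Fan et al. (2025) develop inference on sparse graphs. Like Mogstad et al. (2024), they obtain statements about ranks from simultaneous confidence intervals. Our Lemma A.1 is a quantitative variant of the expansion of Gao, Shen and Zhang.

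**Selection with error control.** The closest work is Gu and Koenker (2023); see also Henderson and Newton (2016). Gu and Koenker use deconvolution to select a fixed upper fraction of a population under a marginal FDR constraint, with independent measurements and scores drawn from a prior. Our scores are arbitrary, $K/n$ may vanish at any rate, and the guarantees are uniform. Liao et al. (2026) control the top-$K$ FDR using calibration items with known ranks, which are not available here.

Our benchmark is the permutation oracle of compound decision theory; see Weinstein (2021). In the two-group model, Sun and Cai (2007), Heller and Rosset (2021) and Nie and Wu (2023) characterize optimal multiple tests. We take from Nie and Wu the idea of randomizing between two list lengths. The exchange argument in Lemma 4.1 goes back to Bahadur (1950).

**Deconvolution.** Fitting a mixture by a minimum distance linear program is due to Deely and Kruse (1968). Logarithmic rates, and lower bounds that match Fourier transforms or moments, appear in Carroll and Hall (1988) and Cai and Low (2011). Polyanskiy, Suresh and Wu (2017) use complex analysis to bound a related modulus of continuity.

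**Paper Organization.** Section 2 sets up the problem. Section 3 constructs the estimator and Section 4 the selection procedures. Section 5 proves the lower bounds, and Section 6 concludes. The remaining proofs are in the appendices.

**Notations.** We write $\varphi,\Phi$ for the standard normal density and distribution function, $\psi(x)=e^x/(1+e^x)$, and $a\wedge b=\min\{a,b\}$. The $r$-th largest entry of $x$ is $x_{(r)}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the dynamic range $\kappa$ and the level $\alpha$.

## 2. Preliminaries and Problem Setup

### 2.1. Bradley-Terry-Luce Model

Fix $\kappa>0$. The scores lie in
$$\Theta=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0,\ \theta_{(1)}-\theta_{(n)}\le\kappa\}.$$
When convenient, we specify a score vector only up to a common shift. Each $\theta$ comes with a permutation $\gamma$ that ranks the items by decreasing score, with ties broken in any fixed way. We write $S_K=\{i:\gamma_i\le K\}$.

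The comparison graph is Erdős-Rényi with edge probability $p$ and adjacency matrix $A$. Each edge carries $L\ge1$ independent comparisons, in which $i$ beats $j$ with probability $\psi(\theta_i-\theta_j)$. Let $\bar y_{ij}$ be the fraction won by $i$. We assume throughout that
$$d:=np\ge(\log n)^6.$$

Our method uses an integer $m\le K\wedge d$, with default $m=\lfloor K\wedge d\rfloor$. We always assume that $m$ exceeds a sufficiently large constant $m_0(\kappa,\alpha)$. Put
$$\varepsilon=(\log m)^{-1/2},\qquad \eta=m^{-1/12},\qquad \sigma=(dL)^{-1/2},\qquad \delta=(\log n)^{5/2}d^{-1/2}\le\eta .$$

Let $\hat\theta$ be the maximum likelihood estimator (MLE) with $\mathbf 1^\top\hat\theta=0$, set to zero if there is no unique maximizer. Let $\hat S_r$ contain the first $r$ items in decreasing order of $\hat\theta$. The *overlap* of this list with the top $K$ is $T_K(r)=|\hat S_r\cap S_K|$.

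### 2.2. Error Rates and the Oracle

A procedure returns a possibly randomized set $R\subseteq[n]$. Its false discovery proportion is $\mathrm{FDP}(R)=|R\setminus S_K|/\max\{|R|,1\}$, and
$$\mathrm{FDR}_\theta(R)=\mathbb E_\theta\,\mathrm{FDP}(R),\qquad \mathrm{Pow}_\theta(R)=\mathbb E_\theta|R\cap S_K|/K .$$
A bar over these quantities, or over $\mathbb E$, denotes the average over all $n!$ relabelings of $(\theta,\gamma)$. For fixed $\alpha\in(0,1)$, the *oracle power* is
$$\mathrm{OPT}(\theta)=\max\{\overline{\mathrm{Pow}}_\theta(R):\overline{\mathrm{FDR}}_\theta(R)\le\alpha\}.$$
The maximizer may be tailored to the sorted scores and need not be valid anywhere else. In particular, any procedure that treats the labels symmetrically and has FDR at most $\alpha$ at $\theta$ has power at most $\mathrm{OPT}(\theta)$.

### 2.3. Three Tools

**Lemma 2.1** (Chen, Gao and Zhang 2022, Theorem 3.1). *Uniformly over $\Theta$, with probability $1-O(n^{-7})$ the MLE exists, is unique, and satisfies $\|\hat\theta-\theta\|_\infty\le C\sigma\sqrt{\log n}$.*

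**Lemma 2.2** (Feller 1943; the Berry-Esseen theorem for $x<0$). *Let $\xi$ have variance one and be a sum of independent centered variables, each bounded in absolute value by a sufficiently small $a$. For $x\le a^{-1/3}$,*
$$\mathbb P(\xi>x)=\Phi(-x)\{1+O(a(1+x_+^3))\}.$$

**Lemma 2.3.** *Attach independent random elements to the pairs $\{i,j\}$, and let the bounded variable $f_i$ depend only on pairs containing $i$. Then $\operatorname{Var}\sum_if_i\le2\sum_i\operatorname{Var}f_i$.*

*Proof.* Use the orthogonal Hoeffding decomposition, whose components are indexed by sets of pairs. A nonempty set of pairs occurs in at most two of the $f_i$. Now apply $(x+y)^2\le2x^2+2y^2$. ∎

## 3. Inference

### 3.1. The Overlap Curve

The variance of $\hat\theta_i$ depends on $\theta_i$, so we first stabilize it. Define
$$I(s)=pL\sum_{j=1}^n\psi'(s-\theta_j),\qquad V(s)=\int_0^s\sqrt{I(x)}\,dx,\qquad \mu_i=V(\theta_i),\qquad Y_i=V(\hat\theta_i).$$
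Let $N_K(t)=\sum_{i\in S_K}\Phi(\mu_i-t)$ and $N=N_n$. The *overlap curve* $\tau_K:[0,n]\to[0,K]$ is defined by
$$\tau_K(N(t))=N_K(t),\qquad t\in[-\infty,\infty].$$
It depends only on the sorted scores. Its slope is $\sum_{i\in S_K}\varphi(\mu_i-t)/\sum_i\varphi(\mu_i-t)$. This is nondecreasing in $t$, because $\varphi(\mu_i-t)/\varphi(\mu_j-t)$ is nondecreasing whenever $\mu_i\ge\mu_j$. Hence $\tau_K$ is nondecreasing, concave and 1-Lipschitz. Put $q_K(r)=1-\tau_K(r)/r$ and $q_K(0)=0$.

**Lemma 3.1.** *For each $\theta\in\Theta$ there is an event $\mathcal G$, of probability at least $1-Cm^{-1/6}$, on which the conclusion of Lemma 2.1 holds and, for all $K\in[n]$ and all integers $r\in[\sqrt m,n]$,*
$$|T_K(r)-\tau_K(r)|+|N_K(Y_{(r)})-\tau_K(r)|\le C\eta r.$$

*Proof.* This is proved in Appendix A. ∎

### 3.2. Deconvolution from the Top of the List

Define $\hat I,\hat V$ as $I,V$ with $\hat\theta$ in place of $\theta$, and let $X_i=\hat V(\hat\theta_i)$. For a finite nonnegative measure $G$ with tail $F_G(x)=G((x,\infty))$, put
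$$N_G(t)=\int F_G(x)\varphi(x-t)\,dx,\qquad T_{G,K}(t)=\int(F_G(x)\wedge K)\,\varphi(x-t)\,dx .$$
If $G$ has unit atoms at $x_1,\dots,x_n$, then $N_G(t)=\sum_i\Phi(x_i-t)$, and $T_{G,K}(t)$ is the sum of the $K$ largest terms.

Let $\hat G$ minimize
$$\max_{\sqrt m\le r\le n}\Big|\frac{N_G(X_{(r)})}{r}-1\Big| \tag{3.1}$$
over nonnegative measures on the grid $\{x\in n^{-1}\mathbb Z:\min_i|x-X_i|\le\log n\}$. This is a linear program with $O(n^2\log n)$ variables. We estimate the overlap by
$$\hat T_K(r)=T_{\hat G,K}(X_{(r)})\quad(0<r<n),\qquad \hat T_K(0)=0,\qquad \hat T_K(n)=K.$$

A global deconvolution bound would give an error of order $n$ divided by a power of a logarithm, which is useless for small $K/n$. The next lemma uses the fit only above the selection threshold and does not involve the total mass.

**Lemma 3.2 (One-sided stability).** *There are universal constants $B_0,C$ with the following property. Let $B\ge B_0$ and $\zeta=e^{-18B^2}$, and let $r,K>0$ satisfy $M:=\max\{r/K,K/r\}\le B^{3/2}$. Suppose that*
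$$|N_G(t)-r|\le\zeta r,\qquad |N_{\tilde G}(t)-r|\le\zeta r,\qquad \sup_{s\ge t}|N_G(s)-N_{\tilde G}(s)|\le\zeta r .$$
*Write $T=T_{G,K}(t)$ and $\tilde T=T_{\tilde G,K}(t)$. Then:*

*(a) $|T-\tilde T|\le Cr\sqrt{\log(e+K/r)}/B$.*

*(b) If $T\ge rK/(r+K)-\zeta r$, then $T-\tilde T\le C(r\wedge K)/B$.*

The condition in (b) has a simple meaning. A list of length $r$ with overlap below $rK/(r+K)$ is inferior to ignoring the data and reporting all items with probability $r/(r+K)$. So the sharper bound covers every list worth reporting.

**Theorem 3.3 (Precision of every list).** *There is a universal constant $C_1$ such that, on $\mathcal G$, the following hold for all integers $K\in[m,n]$ and $r\in[\varepsilon K,n]$.*

*(a) Both $|\hat T_K(r)-T_K(r)|$ and $|\hat T_K(r)-\tau_K(r)|$ are at most $C_1\varepsilon r\sqrt{\log(e+K/r)}$.*

*(b) If $r\le K/\varepsilon$ and $\max\{\hat T_K(r),\tau_K(r)\}\ge rK/(r+K)$, both are at most $C_1\varepsilon(r\wedge K)$.*

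*Proof.* Lemma 3.2 and Theorem 3.3 are proved in Appendix B. ∎

## 4. Multiple Testing

We first show that the oracle gains almost nothing by departing from the MLE order.

**Lemma 4.1.** *Let $R$ be any procedure.*

*(a) Replacing $R$ by $\hat S_{|R|}$ raises $\overline{\mathrm{FDR}}_\theta$ and lowers $\overline{\mathrm{Pow}}_\theta$ by at most $C\delta$.*

*(b) Let $a\in[\sqrt\eta,1)$. Set $r^\circ=0$ if $|R|<aK$, $r^\circ=n$ if $|R|>K/a$, and $r^\circ=|R|$ otherwise. Then*
$$\overline{\mathrm{Pow}}_\theta(R)\le\bar{\mathbb E}\,\tau_K(r^\circ)/K+Ca,\qquad \overline{\mathrm{FDR}}_\theta(R)\ge\bar{\mathbb E}\,q_K(r^\circ)-Ca .$$

It remains to choose the length of the list. All results of this section are proved in Appendix C.

### 4.1. FDP Control

Let $\varepsilon'=\varepsilon\log(1/\varepsilon)$. Let $\hat r$ be the largest integer $r\in[\varepsilon K,n]$ with $\hat T_K(r)\ge(1-\alpha+\varepsilon')r$, and let $\hat r=0$ if there is none.

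**Theorem 4.2.** *For every $\theta\in\Theta$, with probability at least $1-Cm^{-1/6}$, we have $\mathrm{FDP}(\hat S_{\hat r})\le\alpha$ simultaneously for all $K\ge m$. Moreover, for each such $K$,*
$$\mathrm{Pow}_\theta(\hat S_{\hat r})\ge\overline{\mathrm{Pow}}_\theta(R)-2\varepsilon$$
*for every procedure $R$ that satisfies the marginal FDR constraint $\bar{\mathbb E}|R\setminus S_K|\le(\alpha-3\varepsilon')\bar{\mathbb E}|R|$.*

### 4.2. FDR Control

Put $\hat q_K(r)=1-\hat T_K(r)/r$ and $\hat q_K(0)=0$. The candidate lengths are
$$\mathcal R=\{0,n\}\cup\{r\in[n]:\varepsilon K\le r\le K/\varepsilon,\ \hat T_K(r)\ge rK/(r+K)\}.$$
Choose a probability vector $w$ on $\mathcal R$ that solves
$$\max_w\sum_rw_r\hat T_K(r)\quad\text{subject to}\quad\sum_rw_r\hat q_K(r)\le\alpha-(C_1+1)\varepsilon. \tag{4.1}$$
Some solution has at most two atoms. Draw $r$ from $w$ and report $\hat R=\hat S_r$.

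**Theorem 4.3 (FDR control with oracle power).** *For every $\theta\in\Theta$ and every $K\in[m,n]$,*
$$\mathrm{FDR}_\theta(\hat R)\le\alpha\qquad\text{and}\qquad \mathrm{Pow}_\theta(\hat R)\ge\mathrm{OPT}(\theta)-\frac{C}{\sqrt{\log m}} .$$

Neither procedure needs a gap, but both adapt to one when it is present.

**Corollary 4.4.** *Let $K\to\infty$ and $m=\lfloor K\wedge d\rfloor$. If $\mu_{(K)}-\mu_{(K+1)}-\sqrt{2\log(n/K)}\to\infty$, both procedures have power tending to one.*

## 5. Lower Bound Theory

### 5.1. The Cost of Not Knowing the Scores

**Theorem 5.1.** *Fix $\alpha\in(0,1/4]$ and $\beta\ge1$. There are $c,K_0>0$, depending only on $\kappa,\alpha,\beta$, with the following property. If $K_0\le K\le\min\{n/2,d^\beta\}$, every procedure with $\sup_\Theta\mathrm{FDR}_\theta(R)\le\alpha$ satisfies*
$$\sup_{\theta\in\Theta}\{\mathrm{OPT}(\theta)-\mathrm{Pow}_\theta(R)\}\ge\frac{c}{\sqrt{\log K}} .$$

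*Proof.* We build two indistinguishable priors whose overlap curves differ by order $K/\sqrt{\log K}$. Let $m=\lfloor K\wedge d\rfloor$ and $B=C_2\sqrt{\log K}$, with $C_2$ chosen in Step 2. Constants may depend on $\beta$. Every fixed negative power of $m$ is $O(B^{-2})$.

**Step 1: the priors.** Let $\hat f\ge0$ be smooth, even, nonzero and supported on $1\le|\omega|\le2$. Its inverse Fourier transform $f$ is a real even Schwartz function with integral zero. Let $\nu_0,\nu_1$ be the probability laws with densities proportional to $f_+$ and $f_-$. They are symmetric, have all moments, and have equal characteristic functions on $[-1,1]$. Since $|x|=\pi^{-1}\int(1-\cos\omega x)\omega^{-2}d\omega$,
$$\int|x|f(x)\,dx=-\frac1\pi\int\frac{\hat f(\omega)}{\omega^2}\,d\omega<0.$$
Hence the numbers $g_k=\int x_+\,d\nu_k$ satisfy $g_1>g_0$.

Put $J=\lfloor K/4\rfloor$ and $I_0=pL\{5J\psi'(0)+(n-5J)\psi'(\kappa/2)\}\asymp dL$. Let $h$ be a large constant depending on $\alpha$. Under prior $k\in\{0,1\}$, assign the following scores in uniformly random order:

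- $K-3J$ scores equal to $\kappa/2$;
- $J$ scores equal to $h/\sqrt{I_0}$;
- $4J$ scores $x_i/(B\sqrt{I_0})$, with the $x_i$ drawn independently from $\nu_k$;
- all remaining scores equal to $-\kappa/2$.

The top $K$ items are the first two groups and the upper half of the third. Call a draw *typical* if $\max|x_i|\le m^{1/6}$, $\sum x_i^2\le CK$, and each of $\#\{i:x_i>0\}$, $\sum(x_i)_+$ and $\sum(x_i)_-$ is within $K^{2/3}$ of its mean. By the Markov and Chebyshev inequalities, this has probability $1-O(K^{-1/3})$. We condition both priors on being typical.

**Step 2: the priors are indistinguishable.** First omit the conditioning and the random order. Give each item $\ell=\lfloor2d\rfloor L$ independent exponential clocks of rate $e^{\theta_i}$. If all degrees are at most $2d$, which fails with probability $O(n^{-5})$, we can simulate the BTL data from the clocks. Each comparison uses two fresh clocks, and the smaller one wins.

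The sum of the clocks of item $i$ is sufficient. Its logarithm, multiplied by $-\sqrt\ell$ and shifted by a constant, is $\sqrt\ell\,\theta_i$ plus centered noise. The noise has variance at most 2, and its characteristic function has modulus
$$\frac{|\Gamma(\ell+\mathrm i\sqrt\ell\,\omega)|}{\Gamma(\ell)}=\prod_{j\ge0}\Big(1+\frac{\ell\omega^2}{(\ell+j)^2}\Big)^{-1/2}\le\Big(1+\frac{\omega^2}{4\ell}\Big)^{-\ell/2}.$$
Since $\ell\asymp I_0$, the two mixture densities for an item of the third group have equal Fourier transforms on $|\omega|\le cB$. As $B^2=o(\ell)$, Plancherel's identity bounds their $L^2$ distance by $Ce^{-cB^2}$.

Both densities have bounded second moments. Their $L^1$ distance is therefore at most $C\sqrt H e^{-cB^2}+CH^{-2}$ for every $H>0$. Optimizing $H$ and taking $C_2$ large makes this at most $K^{-2}$. Sum over the $4J$ items, and restore the random order and the conditioning. The two laws of the BTL data are then at total variation distance $O(K^{-1/3})$.

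**Step 3: the overlap curves.** For a typical draw, the scores in the two middle groups are $O(d^{-1/3})$. Since $|(\log\psi')'|\le1$, we have $I(s)=I_0\{1+O(d^{-1/3})\}$ on that range. So these groups have $\mu_i=h+O(B^{-2})$ and $\mu_i=x_i/B+O(B^{-2})$, respectively. The outer groups have $|\mu_i|\ge c\sqrt d$. Also, $\sum x_i=O(K^{2/3})$, and the largest $2J$ of the $x_i$ sum to $Kg_k+O(K^{5/6})$.

Put $n_0(t)=\frac14+\frac14\Phi(h-t)+\Phi(-t)$. For $|t|\le\log n$, Taylor expansion gives
$$\frac{N(t)}K=n_0(t)+O(B^{-2}),\qquad \frac{N_K(t)}K=n_0(t)-\frac{\Phi(-t)}2+\frac{g_k\varphi(t)}B+O(B^{-2}).$$
Define $t(r)$ by $n_0(t(r))=r/K$, with $t(r)=\infty$ for $r\le K/4$ and $t(r)=-\infty$ for $r\ge3K/2$. Let
$$\tau^\circ(r)=\min\{r,3K/2\}-K\Phi(-t(r))/2,\qquad q^\circ(r)=1-\tau^\circ(r)/r,\qquad q^\circ(0)=0.$$
Then, for all $r\in[0,n]$,
$$\tau_K(r)=\tau^\circ(r)+Kg_k\varphi(t(r))/B+O\big((r\wedge K)/B^2\big). \tag{5.1}$$
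On $[K/4,3K/2]$, this follows from the expansions and the Lipschitz property of $\tau_K$. It extends to larger $r$ by monotonicity and to smaller $r$ by concavity.

We record three consequences.

1. For all $r$, $\tau^\circ(r)/K\le\frac12+\frac32q^\circ(r)$. Indeed, $\tau^\circ/K\le\frac12+\frac12\Phi(-t(r))$ and $q^\circ\ge\frac13\Phi(-t(r))$.

2. There is a constant $t_0$ such that $\tau^\circ(r)/K-\frac94q^\circ(r)\le0.26$ whenever $|t(r)|>t_0$. Indeed, $\tau^\circ/K\le\frac14+o(1)$ as $t(r)\to\infty$, and $q^\circ\ge\frac13-o(1)$ as $t(r)\to-\infty$.

3. Every typical draw has $\mathrm{OPT}(\theta)\ge0.49+\frac32\alpha$. To see this, report $\hat S_{\lfloor3K/2\rfloor}$ with probability $2.99\alpha$ and $\hat S_{\lfloor Kn_0(h/2)\rfloor}$ otherwise. By Lemma 3.1 and (5.1), the pairs (FDR, power) of these lists are arbitrarily close to $(\frac13,1)$ and $(0,\frac12)$ when $h$ and $K$ are large.

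**Step 4: the loss of power.** Let $\rho$ be the supremum in the theorem. We may assume $\rho\le0.005$. Form $r^\circ$ as in Lemma 4.1(b) with $a=\sqrt\eta$, and let $w$ be its law under prior 1. For $r\sim w$, write
$$P=\mathbb E\frac{\tau^\circ(r)}K,\qquad Q=\mathbb E\,q^\circ(r),\qquad Z=\mathbb E\frac{K\varphi(t(r))}{\max\{r,1\}},\qquad P_1=P+\frac{g_1}B\mathbb E\,\varphi(t(r)).$$
By Lemma 4.1(b) and (5.1), the average power of $R$ under prior 1 is at most $P_1+O(B^{-2})$. The same two facts under prior 0, combined with Step 2, give
$$Q-g_0Z/B\le\alpha+O(B^{-2}). \tag{5.2}$$

Thus $Q\le\alpha+0.001$ for large $K$, and consequence 3 gives $P\ge0.48+\frac32\alpha$. Therefore $P-\frac94Q\ge0.29$. By consequence 2, $|t(r)|\le t_0$ with probability at least $0.03$, so $Z\ge c$. By consequence 1, $P_1\le0.9$.

Now fix a typical $\theta$ from prior 1. Draw $r\sim w$ independently of the data and report $\hat S_r$. By Lemma 3.1, (5.1) and (5.2), this procedure has power $P_1+O(B^{-2})$ and FDR at most
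$$Q-g_1Z/B+O(B^{-2})\le\alpha-c_1/B$$
for a constant $c_1>0$. Modify it to report all items with probability $c_1/B$. Its FDR stays at most $\alpha$, so $\mathrm{OPT}(\theta)\ge P_1+0.1c_1/B-O(B^{-2})$. Averaging over prior 1 gives $\rho\ge0.1c_1/B-O(B^{-2})$. ∎

### 5.2. A Barrier for P-Values

For $S\subseteq[n]$, let $\mathbb P_S$ be the law of the data under the two-level scores $\theta_i=\Delta\mathbf 1\{i\in S\}$, where $\Delta>0$. Put $\lambda=\Delta\sqrt{npL}/2$.

**Theorem 5.2.** *Let $K\to\infty$ with $K\le n/2$. Suppose that, for a fixed $c_0\in(0,1)$,*
$$\lambda\le(1-c_0)\big(\sqrt{2\log K}+\sqrt{2\log n}\big).$$
*Let $\phi_i$ be any test that has level at most $a$ at all $\theta\in\Theta$ with distinct scores and $\gamma_i>K$. Then the average of $\mathbb E_S\phi_i$ over all $K$-sets $S\ni i$ is at most $a+o(1)$, uniformly in $a$ and $\phi_i$.*

*Proof.* **Step 1: reduction.** Let $\pi,\pi'$ be uniform on the sets containing $i$ of sizes $K$ and $K+1$. Let $\mathbb P,\mathbb P'$ be the corresponding mixtures of the $\mathbb P_S$. Each component of $\mathbb P'$ is a limit of models with distinct scores and $\gamma_i=K+1$. Hence $\mathbb E'\phi_i\le a$, and it suffices to show $\mathrm{TV}(\mathbb P,\mathbb P')\to0$.

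**Step 2: a common approximation.** Define a measure on data sets $y$ by
$$\mathbb M(y)=\sum_{S\ni i,\,|S|=K}\ \sum_{j\notin S}\min\{\pi(S)\mathbb P_S(y),\ \pi'(S\cup j)\mathbb P_{S\cup j}(y)\}.$$
Since $\pi'(S\cup j)/\pi(S)=K/(n-K)$, symmetry shows that its total mass is
$$\mathcal B=\sum_y\min\{(n-K)\mathbb P_S(y),\ K\mathbb P_{S\cup j}(y)\}$$
for any one pair $(S,j)$.

We have $\mathbb M(y)=\sum_S\pi(S)\mathbb P_S(y)Z_S(y)$, where
$$Z_S=\sum_{j\notin S}\min\Big\{1,\frac{K\,\mathbb P_{S\cup j}}{(n-K)\,\mathbb P_S}\Big\}.$$
The $j$-th term lies in $[0,1]$ and depends only on pairs containing $j$. So under $\mathbb P_S$, the variable $Z_S$ has mean $\mathcal B$ and, by Lemma 2.3, variance at most $2\mathcal B$. It follows that $\mathrm{TV}(\mathbb P,\mathbb M/\mathcal B)\le\frac12\sqrt{2/\mathcal B}$. Grouping the terms of $\mathbb M$ by $S\cup j$ gives the same bound for $\mathbb P'$. Thus $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{2/\mathcal B}$.

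**Step 3: the mass diverges.** Condition on a graph in which $j$ has degree $(1+o(1))d$, an event of probability tending to one. The likelihood ratio $\mathbb P_{S\cup j}/\mathbb P_S$ increases with the number $W_j$ of wins of $j$. So, for some $x$, the conditional contribution to $\mathcal B$ is
$$(n-K)\,\mathbb P_S(W_j>x\mid A)+K\,\mathbb P_{S\cup j}(W_j\le x\mid A).$$
As $\Delta\to0$, both standard deviations of $W_j$ are $(1+o(1))\sqrt{dL}/2$, and the two means are $(1+o(1))\lambda$ standard deviations apart. Hence either $x$ is at most $(1-c_0/2)\sqrt{2\log n}$ standard deviations above the first mean, or it is at most $(1-c_0/2)\sqrt{2\log K}$ standard deviations below the second. By Lemma 2.2, the corresponding term tends to infinity, uniformly over these graphs. ∎

**Remark 5.3.** The boundary in Theorem 5.2 is the exact recovery threshold of Chen, Gao and Zhang (2022) for vanishing dynamic range. The Benjamini-Yekutieli procedure only rejects p-values at most $\alpha/\sum_{k\le n}k^{-1}$. Below the threshold, its power averaged over $S$ therefore tends to zero for every choice of asymptotically valid p-values. Even with no multiplicity correction, the power is at most $\alpha+o(1)$.

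In the same models $\mu_{(K)}-\mu_{(K+1)}=\lambda+o(1)$. So our procedures have power tending to one as soon as $\lambda-\sqrt{2\log(n/K)}\to\infty$. For $K=n/2$, they need only $\lambda\to\infty$, whereas p-values need $\lambda^2\ge(8-o(1))\log n$.

**Remark 5.4 (Ties).** Our hypotheses refer to the ranking $\gamma$, so exactly $K$ of them are false. For distinct scores, however close, $H_{0i}$ is the same as $\theta_i\le\theta_{(K+1)}$. Suppose the latter definition were also imposed at exact ties. Every hypothesis would then be true under $\mathbb P'$, and the proof above would limit any FDR-controlling procedure to power $\alpha+o(1)$ in this regime.

## 6. Conclusion

For large $K$, the top-$K$ items can be selected at a prescribed FDR with essentially the power of an oracle who knows the sorted scores. Achieving this requires assessing the list as a whole, because individually valid tests can be powerless where the oracle is nearly perfect.

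Three limitations remain. The bounds match when $K$ is at most polynomial in $np$, and we do not know whether $1/\sqrt{\log K}$ is attainable on sparser graphs. The exponent in $np\ge(\log n)^6$ is not optimized. Finally, the constants produced by our proofs are large, and we have not studied how to calibrate the safety margins at moderate sample sizes.

## Appendix A. Proof of Lemma 3.1

### A.1. Expansion of the MLE

Put $u=\hat\theta-\theta$ and
$$W_{ij}=A_{ij}\psi'(\theta_i-\theta_j),\qquad D_i=\sum_jW_{ij},\qquad b_i=\sum_jA_{ij}\{\bar y_{ij}-\psi(\theta_i-\theta_j)\}.$$
Call the graph *good* if all degrees lie in $[d/2,2d]$, $\|A-\mathbb EA\|_2\le C\sqrt{d\log n}$, and
$$LD_i=I(\theta_i)\{1+O(\sqrt{\log n/d})\}\quad\text{for all }i.$$
By the scalar and matrix Bernstein inequalities (Tropp 2015), this has probability $1-O(n^{-5})$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability $1-O(n^{-5})$ on which the graph is good, the conclusion of Lemma 2.1 holds, and*
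$$\max_i|u_i-b_i/D_i|\le C\sigma(\log n)^2/\sqrt d.$$

*Proof.* Let $D=\operatorname{diag}(D_i)$ and $P=D^{-1}W$. Taylor expansion of the likelihood equations gives $(D-W)u=b-e$ with $\|e\|_\infty\le Cd\|u\|_\infty^2$. Iterating $u=D^{-1}(b-e)+Pu$ yields
$$u-D^{-1}b=\sum_{l=1}^{k-1}P^lD^{-1}b-\sum_{l=0}^{k-1}P^lD^{-1}e+P^ku. \tag{A.1}$$

On a good graph $D_i\asymp d$, and $x^\top(D\pm W)x\ge c\sum_{i<j}A_{ij}(x_i\pm x_j)^2$. By the bound on $A-\mathbb EA$, the right side is at least $cd\|x\|_2^2$. This holds for all $x$ with the plus sign, and for $x\perp\mathbf 1$ with the minus sign. So all eigenvalues of the reversible stochastic matrix $P$, except the top one, lie in $[-1+c,1-c]$.

For $k=\lceil C\log n\rceil$, it follows that $\|P^ku-u_0\mathbf 1\|_\infty\le\|u\|_\infty/n$ for some scalar $u_0$. The second sum in (A.1) has entries at most $Ck\|u\|_\infty^2\le C\sigma^2(\log n)^2$.

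For a vector $v$ determined by a good graph, Hoeffding's inequality gives $|v^\top b|\le C\|v\|_2\sqrt{d\log n/L}$ with conditional probability at least $1-n^{-7}$. For $l\ge1$, the rows of $P^l$ are probability vectors with entries at most $C/d$, so their Euclidean norms are at most $C/\sqrt d$. Hence the first sum in (A.1) has entries at most $Ck\sigma\sqrt{\log n/d}$.

The choice $v=D^{-1}\mathbf 1/n$ bounds the average entry of $D^{-1}b$ by $C\sigma\sqrt{\log n/n}$. Since $\mathbf 1^\top u=0$, averaging (A.1) gives $|u_0|\le C\sigma(\log n)^2/\sqrt d$. ∎

### A.2. Concentration of the Overlap

We use an elementary fact:
$$|x'-x|\le C\delta\,\frac{\sqrt{\log n}+|x|}{\log n}\quad\Longrightarrow\quad\Phi(x')=(1+O(\delta))\Phi(x)+O(n^{-3}). \tag{A.2}$$
For $|x|\le3\sqrt{\log n}$, it follows from $\varphi(x)/\Phi(x)\le1+|x|$. Otherwise, both values are within $n^{-3}$ of the same endpoint of $[0,1]$.

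Let $\xi_i=b_i\sqrt{L/D_i}$. Since $|(\log I)'|\le1$, Lemma A.1 gives, on $\mathcal E$,
$$|Y_i-\mu_i-\xi_i|\le\delta_1:=C\delta/\sqrt{\log n}.$$
So $J_K(t)=\#\{i\in S_K:Y_i>t\}$ lies between the two counts $\#\{i\in S_K:\mu_i+\xi_i>t\pm\delta_1\}$.

Condition on a good graph. Each $\xi_i$ has variance one and summands bounded by $C\sigma$. Apply Lemma 2.2 for $x\le3\sqrt{\log n}$, monotonicity for larger $x$, and then (A.2). When $N(t)\ge1$, both counts have mean $N_K(t)+O(\delta N(t))$. Lemma 2.3 bounds their variances by $CN(t)$. By Chebyshev's inequality, both are within $C\eta N(t)$ of $N_K(t)$, except with probability $C/(\eta^2N(t))$.

Choose thresholds $t_l$, $l\ge0$, with $N(t_l)=(1+\eta)^l\sqrt m/2<n$. For each $l$, choose $O(1/\eta)$ values of $K$, including $0$ and $n$, so that consecutive values of $N_K(t_l)$ differ by at most $2\eta N(t_l)$. The total failure probability over this grid is at most $C\eta^{-4}m^{-1/2}=Cm^{-1/6}$. Let $\mathcal G$ be the event that $\mathcal E$ holds and no failure occurs.

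Both $J_K(t)$ and $N_K(t)$ are monotone in $K$ and $t$, and they agree at $t=-\infty$. Hence, on $\mathcal G$,
$$|J_K(t)-N_K(t)|\le C\eta N(t)\qquad\text{for all }K\text{ and all }t\le t_0 .$$
For $r\ge\sqrt m$ we have $J_n(t_0)<r$, so $Y_{(r)}\le t_0$. Also $J_K(Y_{(r)})\le T_K(r)\le J_K(Y_{(r)}-)$. Therefore
$$T_K(r)=N_K(Y_{(r)})+O(\eta N(Y_{(r)})).$$
The case $K=n$ gives $N(Y_{(r)})=r+O(\eta r)$. The lemma follows because $N_K=\tau_K\circ N$ and $\tau_K$ is 1-Lipschitz. ∎

## Appendix B. Proofs in Section 3.2

### B.1. Proof of Lemma 3.2

All constants in this proof are universal. Translate so that $t=0$. Write $F=F_G$, $\tilde F=F_{\tilde G}$, $g=(F-\tilde F)\varphi$ and $a_*=4\sqrt{\log B}$.

**Step 1: the Laplace transform of $g$.** Consider the entire function $f(z)=\int e^{zx}g(x)\,dx$ at $z=v+\mathrm iy$ with $v\ge0$. We have $e^{vx}\varphi(x)=e^{v^2/2}\varphi(x-v)$, and $N_G,N_{\tilde G}$ are decreasing. Hence
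$$|f(z)|\le3re^{v^2/2},\qquad |f(v)|\le\zeta re^{v^2/2}.$$
On the half-strip $0\le v\le B$, $y\ge0$, the function
$$\log\Big|\frac{f(z)e^{-Bz/2}}{3r}\Big|+18B^2\sin(\pi v/B)\,e^{-\pi y/B}$$
is therefore subharmonic, bounded above, and nonpositive on the boundary. By the Phragmén-Lindelöf principle, it is nonpositive throughout. For $v\le1$ we have $\sin(\pi v/B)\ge2v/B$, and $36e^{-\pi}>3/2$. Using conjugate symmetry for $y<0$, we obtain
$$|f(v+\mathrm iy)|\le3re^{-Bv}\qquad(0<v\le1,\ |y|\le B). \tag{B.1}$$

For high frequencies we use monotonicity of $F$. The function $e^{vx}F(x)\varphi(x)$ vanishes at $\pm\infty$, so its total variation is twice its positive variation. For $0<v\le1$, this is at most
$$2\int(v-x)_+e^{vx}F(x)\varphi(x)\,dx\le2N_G(0)/v.$$
The same bound holds for $\tilde F$. Integration by parts gives
$$|f(v+\mathrm iy)|\le\frac{6r}{v|y|}\qquad(0<v\le1). \tag{B.2}$$

**Step 2: smooth steps.** Let $|x_0|\le a_*+1$, $1\le s\le B$ and $w=s/B$. The *step on $[x_0,x_0+w]$* is the distribution function $\chi$ of $x_0+w(U_1+U_2)/2$, where $U_1,U_2$ are independent and uniform on $[0,1]$. For $v>0$,
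$$\int\chi(x)e^{-zx}dx=\frac{e^{-x_0z}}z\Big(\frac{1-e^{-wz/2}}{wz/2}\Big)^2,$$
and the squared factor has modulus at most $\min\{1,16/(wy)^2\}$.

Take $v=1/(1+|x_0|)$, so that $|e^{-x_0z}|\le e$. Apply Plancherel's identity to $\chi e^{-vx}$ and $ge^{vx}$, and split the frequencies at $|y|=B$. By (B.1) and (B.2),
$$\Big|\int\chi g\Big|\le\frac{CrB}{v}e^{-Bv}+\frac{Cr}{vw^2B^3}\le\frac{Cr(1+|x_0|)}{Bs^2}. \tag{B.3}$$
The last inequality uses $Bv\ge B/(a_*+2)$.

**Step 3: placing the step.** Let $a=\inf\{x:\tilde F(x)<K\}\in[-\infty,\infty)$. For any step $\chi$, we have $F\wedge K\le K(1-\chi)+F\chi$. Therefore
$$T-\tilde T\le\int\chi g+\int|\tilde F-K|\,|\chi-\mathbf 1_{(a,\infty)}|\,\varphi. \tag{B.4}$$

If $a>a_*$, then $T\le K$ and $\tilde T\ge K\Phi(a_*)$, so $T-\tilde T\le KB^{-8}$. If $a<-a_*$, the step on $[-a_*,1-a_*]$ gives $T-\tilde T\le Cra_*B^{-3}+KB^{-4}$. Since $M\le B^{3/2}$, both bounds are at most $C(r\wedge K)/B$.

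Now suppose $|a|\le a_*$. Put $\Lambda=1+|a|$ and let $1\le s\le B/\Lambda$. On $[a-2/\Lambda,a+2/\Lambda]$, the density $\varphi$ is within a constant factor of $\varphi(a)$.

For the step on $[a,a+w]$, the last integral in (B.4) is at most $Cw\varphi(a)\{K-\tilde F(a+w)\}$. This is at most $CwK\varphi(a)$. It is also at most $Cw\Lambda(K-\tilde T)$, because
$$K-\tilde T\ge\int_{a+w}^{a+w+1/\Lambda}(K-\tilde F)\varphi\ge c\{K-\tilde F(a+w)\}\varphi(a)/\Lambda.$$
For the step on $[a-w,a]$, the mirror argument gives the bound
$$Cw\Lambda\int(\tilde F-K)_+\varphi=Cw\Lambda\{N_{\tilde G}(0)-\tilde T\}.$$
Write $Q=(K\wedge N_{\tilde G}(0))-\tilde T$. Choosing the better step and using (B.3),
$$T-\tilde T\le\frac CB\Big[s\min\{K\varphi(a),\Lambda Q\}+\frac{r\Lambda}{s^2}\Big]. \tag{B.5}$$

**Step 4: choosing the width.** For (a), note that $K\varphi(a)\le\Lambda K\Phi(a)\le\Lambda\tilde T\le2\Lambda r$. Taking $s=1$ gives $T-\tilde T\le Cr\Lambda/B$. This suffices when $|a|\le2\sqrt{\log(e+K/r)}$. Otherwise $K\le re^{a^2/4}$, and $s=\Lambda^{1/2}$ gives $T-\tilde T\le Cr/B$. Exchanging $G$ and $\tilde G$ completes (a).

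For (b), we may assume $T>\tilde T$. Since $(r\wedge K)-rK/(r+K)\le(r\wedge K)/M$, the hypothesis gives
$$Q\le3(r\wedge K)/M+(T-\tilde T).$$
Take $s=(M\Lambda)^{1/2}$. Then $r\Lambda/s^2\le r\wedge K$, and $s\Lambda/B\le\Lambda^{3/2}B^{-1/4}$ tends to zero as $B\to\infty$. Using $K\le M(r\wedge K)$ and $\min\{x,y\}\le x^{1/4}y^{3/4}$,
$$s\min\Big\{K\varphi(a),\frac{3\Lambda(r\wedge K)}M\Big\}\le3(r\wedge K)\Lambda^{5/4}\varphi(a)^{1/4}\le C(r\wedge K).$$
So (B.5) gives $T-\tilde T\le C(r\wedge K)/B+\frac12(T-\tilde T)$, which proves (b). ∎

### B.2. Proof of Theorem 3.3

Work on $\mathcal G$, and let $G_0$ have unit atoms at the points $\hat V(\theta_i)$. Since $|(\log\psi')'|\le1$, we have $|\log(\hat I/I)|\le\|u\|_\infty$ everywhere. Therefore
$$\hat V(\theta_i)-X_{(r)}=(\mu_i-Y_{(r)})\{1+O(\|u\|_\infty)\}.$$
As $\|u\|_\infty\le C\delta/\log n$, (A.2) and Lemma 3.1 give, for $r\ge\sqrt m$,
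$$N_{G_0}(X_{(r)})=r+O(\eta r),\qquad T_{G_0,K}(X_{(r)})=\tau_K(r)+O(\eta r). \tag{B.6}$$
We have $|\hat V(\theta_i)-X_i|\le C\sqrt{\log n}$. So the atoms of $G_0$ can be rounded to the grid, and this changes $N_{G_0}$ by at most one. Hence the minimum in (3.1) is $O(\eta)$.

Let $r\ge\varepsilon K\ge m^{2/3}$ and $t\ge X_{(r)}$. If $t\in[X_{(j+1)},X_{(j)}]$ with $\sqrt m\le j<r$, then $N_{\hat G}(t)$ and $N_{G_0}(t)$ both lie in $[(1-C\eta)j,(1+C\eta)(j+1)]$. If $t\ge X_{(\lceil\sqrt m\rceil)}$, both are at most $2\sqrt m$. Consequently,
$$\sup_{t\ge X_{(r)}}|N_{\hat G}(t)-N_{G_0}(t)|\le C\eta r .$$

Set $B=1/(18\varepsilon)$, so that $\zeta=m^{-1/18}\ge C\eta$. For $\varepsilon K\le r\le K/\varepsilon$ and $r<n$, Lemma 3.2 applies at $t=X_{(r)}$. In this range, the $O(\eta r)$ errors in (B.6) and Lemma 3.1 are below $\varepsilon(r\wedge K)$ for large $m$.

Part (a) now follows from Lemma 3.2(a). For part (b), apply Lemma 3.2(b) with $G$ equal to whichever of $\hat G,G_0$ has the larger value of $T_{G,K}(X_{(r)})$. Finally, the case $r=n$ is exact, and for $r>K/\varepsilon$ all three quantities lie in $[0,\varepsilon r]$. ∎

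## Appendix C. Proofs in Section 4

### C.1. Proof of Lemma 4.1

Let the labeling be uniformly random, and put $v_i=\mathbb P(i\in S_K\mid\text{data})$. Fix the data and items $i,j$ with $\hat\theta_i\ge\hat\theta_j$. Consider a labeling under which $\mathcal E$ holds, $i\notin S_K$ and $j\in S_K$. Then $h=\theta_j-\theta_i$ satisfies $0\le h\le2\|u\|_\infty$.

Exchange the scores and ranks of $i$ and $j$. The log-likelihood changes by
$$Lh(b_i-b_j)-\tfrac12Lh^2(D_i+D_j+2W_{ij})+O(dLh^3).$$
By Lemma A.1 and $I(\theta_j)=I(\theta_i)\{1+O(h)\}$, this equals
$$I(\theta_i)\{h(u_i-u_j)-h^2\}+O(\delta)=I(\theta_i)\,h\,(\hat\theta_i-\hat\theta_j)+O(\delta)\ge-C\delta .$$
The exchange is injective on labelings. Hence
$$\mathbb P(i\notin S_K,\ j\in S_K,\ \mathcal E\mid\text{data})\le e^{C\delta}\,\mathbb P(i\in S_K,\ j\notin S_K\mid\text{data}),$$
and so $v_j\le e^{C\delta}v_i+\mathbb P(\mathcal E^c\mid\text{data})$.

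Let $r=|R|$, and match the items of $R\setminus\hat S_r$ with those of $\hat S_r\setminus R$. Since $\sum_{i\in\hat S_r}v_i\le r\wedge K$,
$$\sum_{j\in R}v_j-\sum_{i\in\hat S_r}v_i\le C\delta(r\wedge K)+r\,\mathbb P(\mathcal E^c\mid\text{data}).$$
Divide by $K$ or by $\max\{r,1\}$ and take expectations. This proves (a).

For (b), passing from $\hat S_{|R|}$ to $\hat S_{r^\circ}$ lowers the power by at most $a$. It raises the FDP by at most $a$, since a list longer than $K/a$ already has FDP above $1-a$. For $aK\le r\le K/a$, Lemma 3.1 gives $|T_K(r)-\tau_K(r)|\le Ca(r\wedge K)$ on $\mathcal G$. There is no error at $r=0$ or $r=n$, and $\mathbb P(\mathcal G^c)\le Ca$. ∎

### C.2. Proof of Theorem 4.2

For large $m$, the bound in Theorem 3.3(a) is at most $\varepsilon'r$. So on $\mathcal G$ we have $T_K(\hat r)\ge(1-\alpha)\hat r$ for every $K\ge m$.

For the power, let $\rho=\bar{\mathbb E}|R|$ and $z=\bar{\mathbb E}|R\cap S_K|$. The constraint says $z\ge(1-\alpha+3\varepsilon')\rho$, so $\rho\le K/(1-\alpha)$. We may assume $z\ge2\varepsilon K$. Lists shorter than $\sqrt m$ contribute at most $\sqrt m\le\eta K$. Thus Lemma 4.1(a), Lemma 3.1 and concavity give
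$$z\le\bar{\mathbb E}\,\tau_K(|R|)+C\eta K\le\tau_K(\rho)+C\eta K .$$
Hence $r=\lfloor\rho\rfloor\ge\varepsilon K$ satisfies $\tau_K(r)\ge z-C\eta K\ge(1-\alpha+2\varepsilon')r$. On $\mathcal G$, it follows that $\hat r\ge r$, and so $T_K(\hat r)\ge T_K(r)\ge z-C\eta K$. The power is therefore at least $z/K-C\eta\ge z/K-2\varepsilon$. ∎

### C.3. Proof of Theorem 4.3

On $\mathcal G$, Theorem 3.3(b) gives
$$|\hat T_K(r)-T_K(r)|\le C_1\varepsilon(r\wedge K)\qquad\text{for all }r\in\mathcal R. \tag{C.1}$$
So the expected FDP given the data is at most $\alpha-\varepsilon$ on $\mathcal G$. Since $\mathbb P(\mathcal G^c)\le\varepsilon$, the FDR is at most $\alpha$.

Apply Lemma 4.1(b) to the oracle with $a=\varepsilon$. This gives a nonrandom law $w^\circ$ on $\{0,n\}\cup[\varepsilon K,K/\varepsilon]$ with
$$\sum_rw_r^\circ\tau_K(r)/K\ge\mathrm{OPT}(\theta)-C\varepsilon,\qquad\sum_rw_r^\circ q_K(r)\le\alpha+C\varepsilon .$$
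On $\mathcal G$, we turn $w^\circ$ into a law $w'$ on $\mathcal R$ by treating each $r$ in its support as follows.

- If $r\in\mathcal R$, keep it. By Theorem 3.3(b), $\hat T_K(r)/K$ and $\hat q_K(r)$ are within $C_1\varepsilon$ of $\tau_K(r)/K$ and $q_K(r)$.

- If $r\notin\mathcal R$, Theorem 3.3(b) implies $\tau_K(r)\le rK/(r+K)+C_1\varepsilon(r\wedge K)$. With $x=r/(r+K)$, this gives $\tau_K(r)/K\le x+C_1\varepsilon$ and $q_K(r)\ge x-C_1\varepsilon$. Replace $r$ by $n$ with probability $x$, and by $0$ otherwise. The replacement has estimated power $x$ and estimated FDR at most $x$.

Therefore $\sum_rw'_r\hat T_K(r)/K\ge\mathrm{OPT}(\theta)-C\varepsilon$ and $\sum_rw'_r\hat q_K(r)\le\alpha+C\varepsilon$. Moving a fraction $O(\varepsilon/\alpha)$ of every atom to $0$ makes $w'$ feasible for (4.1). So the value of (4.1) is at least $K\{\mathrm{OPT}(\theta)-C\varepsilon\}$ on $\mathcal G$. The power bound follows from (C.1) and $\mathbb P(\mathcal G^c)\le\varepsilon$. ∎

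### C.4. Proof of Corollary 4.4

Write $\mu_{(K)}-\mu_{(K+1)}=\sqrt{2\log(n/K)}+2x$ with $x\to\infty$, and take $t=\mu_{(K)}-x$. Then $N_K(t)\ge K\Phi(x)$ and $N(t)-N_K(t)\le Ke^{-x^2/2}$. Hence $\tau_K(K)=(1-o(1))K$. By Lemma 3.1, the procedure $\hat S_K$ has power tending to one, and its FDR and marginal FDR tend to zero. Use it as the competitor in Theorems 4.2 and 4.3. ∎

## References

Bahadur RR (1950) On a problem in the theory of k populations. *Ann. Math. Statist.* 21.

Benjamini Y, Yekutieli D (2001) The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carroll RJ, Hall P (1988) Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.

Chen P, Gao C, Zhang AY (2022) Partial recovery for top-k ranking: Optimality of MLE and sub-optimality of spectral method. *Ann. Statist.* 50. arXiv:2006.16485.

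Chen Y, Fan J, Ma C, Wang K (2019) Spectral method and regularized MLE are both optimal for top-K ranking. *Ann. Statist.* 47.

Deely JJ, Kruse RL (1968) Construction of sequences estimating the mixing distribution. *Ann. Math. Statist.* 39.

Fan J, Lou Z, Wang W, Yu M (2025) Ranking inferences based on the top choice of multiway comparisons. *J. Amer. Statist. Assoc.* 120.

Feller W (1943) Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54.

Gao C, Shen Y, Zhang AY (2023) Uncertainty quantification in the Bradley-Terry-Luce model. *Inf. Inference* 12.

Gu J, Koenker R (2023) Invidious comparisons: Ranking and selection as compound decisions. *Econometrica* 91.

Heller R, Rosset S (2021) Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83.

Henderson NC, Newton MA (2016) Making the cut: Improved ranking and selection for large-scale inference. *J. R. Stat. Soc. B* 78.

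Liao W, Huang H, Hu Q, Zeng H, Sun W, Jia C, Liao G, Wei H (2026) crBH: Conformal top-k selection with false discovery rate control. arXiv:2612.43268.

Liu Y, Fang EX, Lu J (2023) Lagrangian inference for ranking problems. *Oper. Res.* 71. arXiv:2110.00151.

Mogstad M, Romano JP, Shaikh AM, Wilhelm D (2024) Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econom. Stud.* 91.

Nie Y, Wu Y (2023) Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *Conference on Learning Theory*.

Sun W, Cai TT (2007) Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.

Tropp JA (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

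Weinstein A (2021) On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.
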